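\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\x}{{\bf x}}
\newcommand{\X}{{\bf X}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\fin}{\hfill$\square$\medskip}
\begin{document}

\noindent ADDITIVE REGRESSION IN CONTINUOUS TIME: MINIMAX RATES AND THE CLIQUES OF THE EXCEPTIONAL SET

\vskip 6mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

Debbarh and Maillot obtained the univariate rates for the additive regression of a strongly mixing process whose joint densities are bounded outside a set $\Gamma$ of pairs of times, provided that $\Gamma\cap[0,T]^2$ has area $\mathcal O(T)$. We find out how far this area condition can be relaxed. We assume bounded responses, a design density bounded above and below, and mixing coefficients $\mathcal O(u^{-b})$ with $b>2$. For every $\Gamma$ containing the unit square at each of its integer points, we determine the pointwise minimax risk, up to constants independent of $\Gamma$, in terms of a fractional clique covering number. For $b\ge10$ we determine the uniform risk within a factor $\log T$, and up to constants when $\Gamma$ is generated by a set $S$ of integer lags. In the latter case the usual minimax rates hold if and only if the sets $K$ with $K-K\subset S$ have bounded size. They hold when $S$ is the set of cubes, and they can fail when the area exceeds $T$ by an arbitrarily slowly growing factor.

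\section{Introduction and motivations}

An additive regression function with $k$ derivatives can be estimated from independent data as fast as a function of one variable \cite{Stone}. Debbarh and Maillot \cite{DM} studied this question for a strongly mixing process observed up to time $T$. By marginal integration they obtained the quadratic rate $T^{-2k/(2k+1)}$ and the almost sure uniform rate $(\log T/T)^{k/(2k+1)}$. Following Bosq \cite[Chapters 4 and 5]{Bosq}, they bound the joint density of the observations at times $s$ and $t$ only for $(s,t)$ outside an exceptional set $\Gamma$, and they ask that
\begin{equation}\label{area}
\frac1T\int_{[0,T]^2\cap\Gamma}ds\,dt\le \ell_\Gamma<\infty\qquad\mbox{for large }T .
\end{equation}
Step processes with independent values show that such rates cannot be improved under (\ref{area}) alone. See \cite{Bosq}, and \cite{BB} for minimax rates under stronger conditions near the diagonal. Later work on additive models with dependent data bounds the joint densities at all nonzero lags \cite{CFM}, or gives upper bounds under $\beta$-mixing alone \cite{Deb}. To our knowledge, it was not known which sets $\Gamma$ allow the usual rates, nor what the rates are for the other sets.

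We show that the answer depends on the cliques of $\Gamma$, that is, on the sets of times all of whose pairs are exceptional. The reason is that the visits of the covariate to a thin slab are rare. In a short period they are unlikely to include a non-exceptional pair, so they form a clique. Conversely, any clique can carry a single observation repeated many times, as long as the mixing condition tolerates its diameter.

The closest ideas come from the study of graph-dependent data. Janson \cite{Janson} divides the sample size by the fractional chromatic number of a dependency graph. Wang, Ramon and Guo \cite{WRG} use weights given by a linear program for examples that share independent underlying objects, and Graham, Niu and Powell \cite{GNP} find minimax regression rates for dyadic data. These works rely on independence, which we do not assume. Our linear program defines the fractional packing number, which goes back to Shannon \cite{Shannon}.

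\medskip
Let $\bZ_t=(\X_t,Y_t)$, $t\in\R$, be a measurable process in $\R^d\times\R$, all $\bZ_t$ having the same law. It is observed on $[0,T)$, where $T\ge3$ is an integer. For a given measurable $\psi$, we estimate
$$m_\psi(\x)=E(\psi(Y_t)\mid \X_t=\x),\qquad \x\in\cC:=[0,1]^d .$$
Fix an integer $k\ge1$ and $M,M'>0$. Let $\Sigma$ be the set of functions $g(\x)=\sum_{l=1}^dg_l(x_l)$ on $\cC$ such that $|g|\le M$, $g_l\in C^k[0,1]$ and $|g_l^{(k)}|\le M'$.

Our estimators depend on a bandwidth $h\in(0,1]$ and on weights $w_0,\dots,w_{T-1}\in[0,1]$ with sum $N>0$. Put $J=\lfloor1/h\rfloor$ and $\delta=1/J\in[h,2h]$. Split $[0,1]$ into consecutive intervals $I_1,\dots,I_J$ of length $\delta$, and let $j(z)$ be the index of the one containing $z$. For $l\le d$, $j\le J$ and $0\le p<k$, set
$$E_{lj}=\{\x\in\cC:x_l\in I_j\},\qquad \varphi_{ljp}(\x)=\delta^{-1}\one_{E_{lj}}(\x)\,(x_l/\delta-j+1)^p,$$
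$$\widehat D_{lj}(g)=\max_{p}\Big|\frac1N\sum_{i=0}^{T-1}w_i\big(\psi(Y_i)-g(\X_i)\big)\varphi_{ljp}(\X_i)\Big|.$$
On arrays $D=(D_{lj})$ we use the norms
$$\|D\|_{\x}=\Big(\delta\sum_{l,j}D_{lj}^2\Big)^{1/2}+\sum_l|D_{l,j(x_l)}|,\qquad \|D\|_\infty=\max_{l,j}|D_{lj}|.$$
Let $\Sigma_h\subset\Sigma$ be a finite $h^k$-net of $\Sigma$ for the uniform norm. The pointwise estimator $\widehat m_T(\x)$ is the value at $\x$ of a minimizer of $\|\widehat D(g)\|_{\x}$ over $\Sigma_h$. The uniform estimator $\widetilde m_T$ is a minimizer of $\|\widehat D(g)\|_\infty$ over $\Sigma_h$. Neither requires an estimate of the design density.

\medskip
We now list the assumptions. Let $\Gamma\subset\R^2$ be a symmetric Borel set containing the diagonal. Fix $0<f_-\le1\le f_+$, $A\ge f_+^2$ and $a,b>0$.

\medskip
\noindent(C.1)~~$|\psi|\le M$, and $\psi$ is not Lebesgue almost everywhere constant.

\smallskip
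\noindent(C.2)~~The restriction of $m_\psi$ to $\cC$ belongs to $\Sigma$.

\smallskip
\noindent(F.1)~~$\X_t$ has a density $f$ with $f_-\le f\le f_+$ on $\cC$.

\smallskip
\noindent(D.1)~~For $(s,t)\notin\Gamma$, the law of $(\X_s,\X_t)$ has on $\cC\times\cC$ a density bounded by $A$.

\smallskip
\noindent(A.1)~~$\alpha(u):=\sup_t\alpha\big(\sigma(\bZ_v,v\le t),\sigma(\bZ_v,v\ge t+u)\big)\le au^{-b}$ for $u\ge1$.

\medskip
\noindent Here $\alpha(\mathcal A,\mathcal B)=\sup\{|P(F\cap F')-P(F)P(F')|:F\in\mathcal A,F'\in\mathcal B\}$. Up to rescaling $\cC$, the assumptions of \cite{DM} with a nontrivial $\psi$ imply these for suitable constants, with $b>2d+10+(6+4d)/k$. We do not assume (\ref{area}), nor any smoothness of $f$.

The function $\psi$ is fixed and satisfies (C.1). Let $\mathcal P(\Gamma)$ be the class of processes satisfying the other four conditions. The minimax risks are
$$\cR_T(\x)=\inf_{\widehat m}\sup_{\mathcal P(\Gamma)}E\big(\widehat m(\x)-m_\psi(\x)\big)^2,\qquad
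\cR_T^\infty=\inf_{\widehat m}\sup_{\mathcal P(\Gamma)}E\sup_{\cC}|\widehat m-m_\psi|^2,$$
where $\widehat m$ may use the whole path $(\bZ_t)_{0\le t<T}$. The constants $c,C>0$, and those implied by $\asymp$, depend only on $k,d,M,M',f_\pm,A,a,b,\psi$ unless we say otherwise. In particular they do not depend on $\Gamma$, $T$ or $\x$.

Write $i\sim i'$ if $i,i'$ are integers with $(i,i')\in\Gamma$. A {\it clique} is a set of integers any two of which are so related. We call $\Gamma$ {\it cellular} if $[i,i+1)\times[i',i'+1)\subset\Gamma$ whenever $i\sim i'$. Every graph on $\Z$ arises from a cellular set. Writing $w(K)=\sum_{i\in K}w_i$, the fractional packing number of a finite set $B\subset\Z$ is
$$\nu(B)=\max\{w(B):w\ge0,\ w(K)\le1\mbox{ for every clique }K\subset B\}.$$
By linear programming duality it is also the least total mass of a fractional covering of $B$ by cliques. An interval $B$ of integers is {\it $h$-admissible} if $h\,\nu(B)\,|B|^b\le1$. For $0<h\le1$, our effective sample sizes are
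$$N_T(h)=\min\sum_r\nu(B_r),\qquad N_T^*(h)=\min_{1\le q\le1/h}\frac{N_T(qh)}{\log_2(1+q)} .$$
The first minimum is over partitions of $\{0,\dots,T-1\}$ into $h$-admissible intervals $B_r$, and $q$ is an integer. Finally, for a positive function $F$ on $(0,1]$, put
$$\rho(F)=\inf_{0<h\le1}\Big\{h^{2k}+\frac1{hF(h)}\Big\}.$$

\begin{theorem}\label{th1}
Let $b>2$ and let $\Gamma$ be cellular. For all $T\ge3$ and $\x\in\cC$,
$$\cR_T(\x)\asymp\rho(N_T).$$
\end{theorem}

\begin{theorem}\label{th2}
Let $b\ge10$ and let $\Gamma$ be cellular. For all $T\ge3$,
$$c\,\rho(N_T^*)\le\cR_T^\infty\le C\rho(N_T/\log T).$$
Moreover, with suitable bandwidths and weights, every process in $\mathcal P(\Gamma)$ satisfies $\sup_\cC|\widetilde m_T-m_\psi|^2=\mathcal O(\rho(N_T/\log T))$ almost surely.
\end{theorem}

Since $N_T^*\le N_T$, the two bounds of Theorem \ref{th2} differ by a factor at most $C\log T$. We do not close this gap in general. We close it for the translation invariant sets
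$$\Gamma_S=\{(s,t):t-s\in S+(-1,1)\},\qquad 0\in S=-S\subset\Z .$$
These sets are cellular, and they satisfy (\ref{area}) exactly when $S$ is finite. Let
$$\omega(L)=\max\{|K|:K\subset\{0,\dots,L-1\},\ K-K\subset S\},\qquad \omega_S=\sup_L\omega(L).$$
Let $L(h)$ be the largest integer $L\ge1$ with $hL^{b+1}\le\omega(L)$, and set
$$\Omega(h)=\omega(L(h)),\qquad\Omega^*(h)=\max_{1\le q\le1/h}\Omega(qh)\log_2(1+q).$$

\begin{theorem}\label{th3}
Let $\Gamma=\Gamma_S$. For all $T\ge3$ and $\x\in\cC$,
$$\cR_T(\x)\asymp\rho(T/\Omega)\quad\mbox{if }b>2,\qquad\cR_T^\infty\asymp\rho(T/\Omega^*)\quad\mbox{if }b\ge10 .$$
Equal weights attain these rates. The same holds if $\mathcal P(\Gamma_S)$ is restricted to strictly stationary processes.
\end{theorem}

\begin{corollary}\label{cor}
Let $\Gamma=\Gamma_S$. Assume $b>2$ for the pointwise statements and $b\ge10$ for the uniform ones.

\noindent(i) If $\omega_S<\infty$ then, for $T$ larger than a threshold depending on $S$,
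$$\cR_T(\x)\asymp\Big(\frac{\omega_S}T\Big)^{2k/(2k+1)},\qquad\cR_T^\infty\asymp\Big(\frac{\omega_S\log T}T\Big)^{2k/(2k+1)} .$$
The almost sure uniform rate $(\log T/T)^{k/(2k+1)}$ is also attained.

\noindent(ii) If $\omega_S=\infty$, then $T^{2k/(2k+1)}\cR_T(\x)\to\infty$ and $(T/\log T)^{2k/(2k+1)}\cR_T^\infty\to\infty$.

\noindent(iii) If $c_1L^\gamma\le\omega(L)\le c_2L^\gamma$ for all $L$, with $c_1>0$ and $0<\gamma\le1$, then both risks are of exact order
$$T^{-2k/(2k+1+\beta)},\qquad\beta=\frac{\gamma}{b+1-\gamma},$$
with constants depending also on $c_1,c_2,\gamma$. In particular the uniform risk has no logarithmic factor.
\end{corollary}

\noindent{\it Example 1.} Let $S=\{n^3:n\in\Z\}$. The area in (\ref{area}) is of order $T^{4/3}$. A clique with three elements would solve $x^3+y^3=z^3$ in positive integers, which Euler's theorem excludes. So $\omega_S=2$, and both rates of \cite{DM} are attainable. This cannot be seen by discarding exceptional pairs, because every set of integers of positive density contains two elements differing by a nonzero cube. Nor does it follow from positive definiteness of covariances: positive definite sequences supported by $S$ and equal to $1$ at the origin have arbitrarily large sums. Both facts hold because the cubes form a van der Corput set \cite[Chapter 2]{Mont}.

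\smallskip
\noindent{\it Example 2.} Let $S=K-K$, where $K$ is an infinite sequence of integers with increasing gaps. If $n(T)$ of the gaps are at most $T+1$, the area of $\Gamma_S\cap[0,T]^2$ is at most $2T(n(T)+1)^2$. Here $n(T)$ may tend to infinity as slowly as we wish, and yet $\omega_S=\infty$. So $\ell_\Gamma$ in (\ref{area}) cannot be replaced by any function tending to infinity.

\smallskip
\noindent{\it Example 3.} Let $S$ consist of the finite sums $\sum_{i\ge0}\epsilon_i4^i$, $\epsilon_i\in\{-1,0,1\}$. A clique meets at most two classes modulo $4$, and its part in each class is a translate of $4$ times a clique. Hence $\omega(4^r)\le2^r$, and the integers with digits $0,1$ in base $4$ give equality. So (iii) applies with $\gamma=1/2$ and $\beta=1/(2b+1)$.

\begin{remark}\rm
The upper bounds of Theorems \ref{th1} and \ref{th2} do not need $\Gamma$ to be cellular. Their proofs apply unchanged if $\bZ_i$ is replaced by $\bZ_{\tau_i}$, for any $\tau_i\in[i,i+1)$, and $i\sim i'$ means $(\tau_i,\tau_{i'})\in\Gamma$. Under (\ref{area}), averaging over independent uniform $\tau_i$ gives a choice with mean degree at most $\ell_\Gamma$. Tur\'an's theorem then gives $T/(1+\ell_\Gamma)$ pairwise unrelated indices, so $N_T\ge T/(1+\ell_\Gamma)$. This recovers the rates of \cite{DM}, for our estimators, without smoothness of $f$ and with conditions on $b$ that do not involve $d$.
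\end{remark}

\begin{remark}\rm
In the processes built for the lower bounds, $\bZ_t$ has a density, and $\bZ_s$ and $\bZ_t$ are independent for $(s,t)\notin\Gamma$. The design density may be known. It may be any $f$ satisfying (F.1) whose first marginal density is bounded, and $c$ then depends on that bound. So the lower bounds persist under the stronger regularity assumptions of \cite{DM}.
\end{remark}

\section{Proofs}

We first prove a variance inequality, a deterministic bound on the error of the estimators, and a general lower bound. The theorems then follow by choosing the weights and the coverings.

Each function $F$ to which $\rho$ is applied in the theorems is nondecreasing, with $F\le T$ and $F(1)\ge1$. Put $h_F=\inf\{h:h^{2k+1}F(h)\ge1\}$, $h_-=h_F/2$ and $h_+=\min(2h_F,1)$. Then $h_F\ge T^{-1/3}$ and
\begin{equation}\label{hpm}
h_-^{2k+1}F(h_-)<1\le h_+^{2k+1}F(h_+),\qquad h_-^{2k}\le\rho(F)\le2h_+^{2k}\le Ch_-^{2k}.
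\end{equation}
For the lower bound on $\rho(F)$, use the first term of its definition when $h\ge h_-$ and the second when $h<h_-$.

Let $H\in(0,1]$. We call the weights {\it $H$-balanced} if $\{0,\dots,T-1\}$ splits into consecutive blocks $B_1,\dots,B_R$, of lengths $\ell_r$, such that $w(K)\le1$ for every clique contained in a block, and such that the numbers $v_r=Hw(B_r)$ satisfy
\begin{equation}\label{bal}
v_r\le\ell_r^{-b}\quad(r\le R),\qquad v_r\ge2^{-b-1}\ell_r^{-b}\quad(r<R).
\end{equation}

\begin{lemma}\label{lemvar}
Assume (F.1), (D.1) and (A.1) with $b>2$, and let the weights be $H$-balanced. Let $G\subset\cC$ have Lebesgue measure at most $2H$, and let $\xi_i$ be a function of $\bZ_i$ with $|\xi_i|\le\one_G(\X_i)$. For every interval $I\subset\{0,\dots,T-1\}$,
$$\Var\Big(\sum_{i\in I}w_i\xi_i\Big)\le C\sum_{r:\,B_r\cap I\ne\emptyset}v_r .$$
\end{lemma}
{\it Proof:} Fix $r$, and set $V=\{i\in B_r:\X_i\in G\}$ and $W=w(V)$. For $i\in V$, let $n_i$ be the number of $i'\in V$ with $i'\not\sim i$. We use a weighted form of the Caro--Wei argument (see \cite{AS}). Order $V$ uniformly at random, and keep each $i$ that precedes all $n_i$ of these indices. The indices kept form a clique, so $\sum_{i\in V}w_i/(1+n_i)\le1$. The Cauchy--Schwarz inequality gives
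$$W^2\le\sum_{i\in V}w_i(1+n_i)=W+\sum_{i\in V}w_in_i .$$
If $W>2$, this yields $W^2\le2\sum_Vw_in_i$. Since $W\le w(B_r)$, in all cases
$$W^4\le8W+2w(B_r)^2\sum_{i\in V}w_in_i .$$
By (F.1), $EW\le2f_+v_r$. By (D.1), $E\sum_Vw_in_i\le4AH^2\ell_rw(B_r)$. Using $w(B_r)\le\ell_r$ and (\ref{bal}), we get
$$EW^4\le16f_+v_r+8Av_r^2\ell_r^2\le Cv_r,\qquad EW^2\le EW+EW^4\le Cv_r .$$
The same bounds hold for $U_r=\sum_{i\in B_r\cap I}w_i\xi_i$, because $|U_r|\le W$. This controls the variances of the $U_r$ and the covariances of adjacent ones.

Now suppose that $B_r$ and $B_{r+j+1}$ both meet $I$, with $j\ge1$. Let $\bar v_{r,j}$ be the mean of $v_{r+1},\dots,v_{r+j}$. By Jensen's inequality and (\ref{bal}), the mixing coefficient $\alpha$ between the two blocks satisfies
$$\alpha\le a(\ell_{r+1}+\dots+\ell_{r+j})^{-b}\le aj^{-b-1}\sum_{s=1}^j\ell_{r+s}^{-b}\le Cj^{-b}\,\bar v_{r,j}.$$
Davydov's inequality $|\Cov(U,U')|\le8\alpha^{1/2}\|U\|_4\|U'\|_4$ \cite[Corollary A.2]{HH} gives
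$$|\Cov(U_r,U_{r+j+1})|\le Cj^{-b/2}\,\bar v_{r,j}^{1/2}v_r^{1/4}v_{r+j+1}^{1/4}\le Cj^{-b/2}(\bar v_{r,j}+v_r+v_{r+j+1}).$$
For fixed $j$, the sum of the last bracket over these $r$ is at most $3\sum_{B_r\cap I\neq\emptyset}v_r$. Since $b>2$, the series $\sum j^{-b/2}$ converges. \fin

For a bounded function $\phi$ of $(\x,y)$, write $\mathbb G(\phi)=N^{-1}\sum_iw_i(\phi(\bZ_i)-E\phi(\bZ_i))$. Consider the multipliers $\chi=\psi(y)/M$, $\chi=1$, and $\chi=\one\{x_{l'}>z\}$ for $l'\le d$ and $z\in[0,1]$. Let $\Lambda$ give mass one to each of the first two, and be Lebesgue measure in $z$ for each $l'$. Its total mass is $d+2$. Set
\begin{equation}\label{Delta}
\Delta_{lj}=\sum_{p<k}\int|\mathbb G(\chi\varphi_{ljp})|\,\Lambda(d\chi).
\end{equation}

\begin{lemma}\label{lemdet}
Under (C.1), (C.2) and (F.1), for all $h$, all weights and all $\x\in\cC$,
$$|\widehat m_T(\x)-m_\psi(\x)|\le C(h^k+\|\Delta\|_\x),\qquad\sup_\cC|\widetilde m_T-m_\psi|\le C(h^k+\|\Delta\|_\infty).$$
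\end{lemma}
{\it Proof:} For $g\in\Sigma$, put $e=m_\psi-g$ and $D_{lj}=D_{lj}(g)=\max_p|\int e\,\varphi_{ljp}f|$. We first show that
\begin{equation}\label{stab}
|e(\x)|\le C\big(h^k+\|D(g)\|_\x\big).
\end{equation}
Write $e=\sum_le_l(x_l)$, where the $e_l$ have equal integrals. For the Lebesgue $L^2$ norms we then have $\sum_l\|e_l\|^2\le\|e\|^2$. On each $I_j$, replace $e_l$ by its Taylor polynomial of degree $k-1$ at the left endpoint. This gives a function $\bar e_l$ with $|e_l-\bar e_l|\le Ch^k$. Put $s_{lj}=(\delta^{-1}\int_{I_j}\bar e_l^2)^{1/2}$. All norms on polynomials of degree less than $k$ are equivalent. Hence $\sup_{I_j}|\bar e_l|$, and the coefficients of $\bar e_l$ in the powers of $x_l/\delta-j+1$, are bounded by $Cs_{lj}$. Therefore
\begin{equation}\label{loc}
\Big|\delta^{-1}\int_{E_{lj}}e\,\bar e_lf\Big|\le Cs_{lj}D_{lj}.
\end{equation}
Multiply by $\delta$, sum over $l,j$, and apply the Cauchy--Schwarz inequality. This gives
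$$f_-\|e\|^2\le\int_\cC e^2f\le C(\|e\|+h^k)\|D\|_\x+Ch^k\|e\|,$$
so that $\|e\|\le C(h^k+\|D\|_\x)$. Next use $\bar e_l=e-\sum_{l'\ne l}e_{l'}+(\bar e_l-e_l)$ and (\ref{loc}). For $l'\neq l$, Fubini's theorem gives $\delta^{-1}\int_{E_{lj}}|\bar e_le_{l'}|f\le f_+s_{lj}\|e_{l'}\|$. Thus
$$f_-s_{lj}^2\le\delta^{-1}\int_{E_{lj}}\bar e_l^2f\le Cs_{lj}\big(D_{lj}+\|e\|+h^k\big).$$
Since $|e(\x)|\le C(h^k+\sum_ls_{l,j(x_l)})$, we obtain (\ref{stab}).

The oscillation of $g_l$ is at most $2M$, and $|g_l^{(k)}|\le M'$. Taylor's formula and the same equivalence of norms give $|g_l'|\le C$. In particular the finite net $\Sigma_h$ exists. Moreover
$$g(\x)=g({\bf 0})+\sum_{l'}\int_0^1g_{l'}'(z)\one\{x_{l'}>z\}\,dz,$$
so $|\widehat D_{lj}(g)-D_{lj}(g)|\le C\Delta_{lj}$ simultaneously for all $g\in\Sigma$.

Choose $g^*\in\Sigma_h$ within $h^k$ of $m_\psi$, so that $D_{lj}(g^*)\le f_+h^k$. If $\widehat g$ minimizes $\|\widehat D(g)\|$ over $\Sigma_h$, for either of our two norms on arrays, then
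$$\|D(\widehat g)\|\le\|D(g^*)\|+C\|\Delta\|\le C(h^k+\|\Delta\|).$$
We conclude by (\ref{stab}) and the inequality $\|\cdot\|_\x\le2d\|\cdot\|_\infty$. \fin

We turn to lower bounds. A {\it covering of level $H$} is a measure $\lambda$ on a parameter space, together with a jointly measurable family of nonempty sets $K_\theta\subset\R$, such that

\smallskip
\noindent(a) $K_\theta\times K_\theta\subset\Gamma$ for every $\theta$;

\noindent(b) $\lambda\{\theta:t\in K_\theta\}=1$ for every $t$, and the sets meeting any given bounded interval have finite mass;

\noindent(c) $H\lambda\{\theta:K_\theta\mbox{ meets both }(-\infty,t]\mbox{ and }[t+u,\infty)\}\le u^{-b}$ for all $t$ and all $u\ge1$.

\smallskip
\noindent Its {\it size} is $\lambda_T=\lambda\{\theta:K_\theta\mbox{ meets }[0,T)\}$. The process constructed below is a variant of Matheron's dead leaves model \cite{Math}.

\begin{lemma}\label{lemlow}
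Let $\Gamma$ be cellular and let $q\ge1$ be an integer with $qh\le1$. Suppose that some covering of level $qh$ satisfies
$$h^{2k+1}\lambda_T\le2\log_2(1+q).$$
Then $\cR_T^\infty\ge ch^{2k}$. If $q=1$, then also $\cR_T(\x)\ge ch^{2k}$ for each $\x\in\cC$. If $\Gamma=\Gamma_S$, $K_\theta=\theta+K_0$ for $\theta\in\R$, and $\lambda$ is a multiple of Lebesgue measure, these bounds hold within the strictly stationary processes.
\end{lemma}
{\it Proof:} Fix a density $f$ satisfying (F.1), with first marginal density bounded by some $f_*$. The uniform density on $\cC$ is one choice. Let $\kappa\in(0,1)$ be a small constant.

{\it The marginal laws.} Under $Q_0$, let $\X$ have density $f$, and let $Y$ be independent of $\X$ and uniform on an interval where $\psi$ is not almost everywhere constant. Let $\mu$ and $\sigma^2>0$ be the mean and variance of $\psi(Y)$. Choose $q$ disjoint intervals of length $\kappa h$ with centres $z_1,\dots,z_q\in[0,1]$. For the pointwise bound, $z_1$ is the first coordinate of the given point. Let $\mathcal U$ be the set of points of $\R^d$ whose first coordinate lies in one of these intervals, and let $\pi=\int_{\mathcal U}f$. For small $\kappa$,
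$$0<\pi\le f_*\kappa qh\le1/2 .$$
Take a $C^\infty$ function $0\le\phi\le1$ supported in $(-1/2,1/2)$, with $\phi(0)=1$. Put $m_0=\mu$ and, for $1\le j\le q$,
$$m_j(\x)=\mu+\kappa(\kappa h)^k\phi\Big(\frac{x_1-z_j}{\kappa h}\Big),\qquad
\frac{dQ_j}{dQ_0}(\x,y)=1+\frac{(m_j(\x)-\mu)(\psi(y)-\mu)}{\sigma^2}.$$
If $2M\kappa\le\sigma^2$ and $\kappa\sup|\phi^{(k)}|\le M'$, then $Q_j$ is a probability law with design density $f$ and regression function $m_j\in\Sigma$. Let $Q_j'$ be its conditional law given $\X\in\mathcal U$. Its conditional law $Q''$ given $\X\notin\mathcal U$ does not depend on $j$.

{\it The process.} Let $(\bZ_t'')$ be constant on the cells $[i,i+1)$, with independent values of law $Q''$. In the stationary case, take instead a unit Poisson process on $\R\times[0,\infty)$ with independent marks of law $Q''$, and let $\bZ''_t$ be the mark of the lowest point in $(t-1,t]\times[0,\infty)$. In both cases $\bZ_s''$ and $\bZ_t''$ are independent for $(s,t)\notin\Gamma$. So are $(\bZ''_v)_{v\le t}$ and $(\bZ''_v)_{v\ge t+1}$, for every $t$.

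Independently, take a Poisson process of parameters $\theta$ with intensity $\eta\lambda$, where $\eta=-\log(1-\pi)\le2\pi$. Give each of its points an independent uniform priority and an independent mark of law $Q_j'$. If $t\in K_\theta$ for some point $\theta$, let $\bZ_t$ be the mark of the one with highest priority. Otherwise let $\bZ_t=\bZ_t''$. This process is measurable, and it is strictly stationary in the stationary case.

By (b), each $t$ is covered with probability $\pi$, so $\bZ_t$ has law $Q_j$. If $(s,t)\notin\Gamma$, then by (a) no $K_\theta$ contains both $s$ and $t$. Hence $\bZ_s$ and $\bZ_t$ are independent, and (D.1) holds.

To check (A.1), fix $t$ and $u\ge1$, and delete the Poisson points described in (c). In the resulting process, the past up to $t$ and the future from $t+u$ are independent. This process equals $\bZ$ except with probability at most $\eta u^{-b}/(qh)\le2f_*\kappa u^{-b}$. Thus $\alpha(u)\le6f_*\kappa u^{-b}\le au^{-b}$ for small $\kappa$. All $q+1$ processes therefore belong to $\mathcal P(\Gamma)$.

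{\it The testing bound.} The observed path is a function, not depending on $j$, of $\bZ''$ and of the marked points whose sets meet $[0,T)$. Let $P_j$ be the joint law of these objects. Only the marks of those points depend on $j$, and their expected number is $\eta\lambda_T$. Bounding the Kullback divergence of one mark by the $\chi^2$ divergence, we get
$${\rm KL}(P_j,P_0)=\eta\lambda_T\,{\rm KL}(Q_j',Q_0')\le\frac{2\lambda_T}{\sigma^2}\int(m_j-\mu)^2f\le\frac{2f_*\kappa^{2k+3}}{\sigma^2}\,h^{2k+1}\lambda_T .$$
For small $\kappa$ this is at most $\frac1{32}\log(1+q)$. Under that condition, every test between $P_0,\dots,P_q$ has maximal error probability at least an absolute positive constant \cite[Theorems 2.2 and 2.5]{Tsy}. Distinct $m_j$ are at uniform distance $\kappa^{k+1}h^k$ on $\cC$, and for $q=1$ this distance is reached at the given point. Selecting the $m_j$ nearest to an estimator turns it into a test, and the lemma follows. \fin

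\subsection{Proof of Theorem \ref{th1}}

{\it Upper bound.} Given $h$, build a partition of $\{0,\dots,T-1\}$ from left to right, taking each time the longest $h$-admissible interval. On each block $B_r$, choose weights attaining $\nu(B_r)$. For $r<R$, adding the next index to $B_r$ destroys admissibility, while it at most doubles both $\nu(B_r)$ and $\ell_r$. Hence (\ref{bal}) holds with $H=h$. An admissible interval has $\nu\ge1$ and length at most $h^{-1/b}$, so
\begin{equation}\label{Nlow}
N\ge N_T(h)\ge Th^{1/b}.
\end{equation}
Apply Lemma \ref{lemvar} with $G=E_{lj}$ and $\xi_i=\delta(\chi\varphi_{ljp})(\bZ_i)$. Since $\sum_rv_r=hN$, we get $E\,\mathbb G(\chi\varphi_{ljp})^2\le C/(hN)$. It follows that $E\Delta_{lj}^2\le C/(hN)$ and $E\|\Delta\|_\x^2\le C/(hN)$. By Lemma \ref{lemdet},
\begin{equation}\label{point}
E\big(\widehat m_T(\x)-m_\psi(\x)\big)^2\le C\Big(h^{2k}+\frac1{hN}\Big).
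\end{equation}
Now use (\ref{Nlow}) and take the infimum over $h$.

{\it Lower bound.} We claim that, for each $H\in(0,1]$,
\begin{equation}\label{cover}
\mbox{there is a covering of level $H$ with }\lambda_T\le N_T(H).
\end{equation}
Take a partition attaining $N_T(H)$. By duality, the cliques $K$ in a block $B$ can be given masses with total $\nu(B)$ so that each $i\in B$ is covered by mass at least one. Subsets of cliques are cliques. By moving mass from $K$ to $K\setminus\{i\}$ and discarding the empty set, we can make each of these masses exactly one without increasing the total. Give mass one to each singleton outside $\{0,\dots,T-1\}$. Finally replace each clique $K$ by $K+[0,1)$.

Property (a) holds because $\Gamma$ is cellular, and (b) holds by construction. A set counted in (c) comes from the block $B$ containing $\lfloor t\rfloor$, and it can exist only if $|B|>u$. The left side of (c) is then at most $H\nu(B)\le|B|^{-b}\le u^{-b}$. This proves (\ref{cover}).

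Take $F=N_T$ and $H=h=h_-$ in (\ref{hpm}). Lemma \ref{lemlow} with $q=1$ gives $\cR_T(\x)\ge ch_-^{2k}\ge c\rho(N_T)$. \fin

\subsection{Proof of Theorem \ref{th2}}

The next lemma keeps track of the individual variances, as Theorem \ref{th3} will require. Let $n=\lceil T^{1/4}\rceil$. Split $\{0,\dots,T-1\}$ into consecutive {\it runs} of length $n$, the last one possibly shorter.

\begin{lemma}\label{lemmax}
Assume (A.1) with $b\ge10$, and let $J\le T^{1/3}$. For $j\le J$, let $\xi_{ij}$ be a function of $\bZ_i$ bounded by $1$. Let $U_{js}$ be the sum of $w_i(\xi_{ij}-E\xi_{ij})$ over the $s$-th run, and put $U^*=\max_j|\sum_sU_{js}|$. Let $V_1\ge\dots\ge V_J$ be the numbers $\sum_s\Var(U_{js})$ in decreasing order. Then
\begin{eqnarray}
E(U^*)^2&\le&C\Big(\max_{q\le J}V_q\log(1+q)+T^{1/2}\log^2T\Big),\label{max1}\\
E(U^*-C\tau)_+&\le&CT^{-7/6},\qquad\mbox{where }\tau^2=V_1\log T+T^{1/2}\log^2T.\label{max2}
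\end{eqnarray}
\end{lemma}
{\it Proof:} Relabel so that $V_j=\sum_s\Var(U_{js})$. We use Rio's coupling lemma \cite[Lemma 5.2]{Rio}. Given a bounded real variable $U$ and a $\sigma$-field $\mathcal A$, it uses an auxiliary independent uniform variable to produce a copy $U'$ of $U$, independent of $\mathcal A$, with $E|U-U'|\le4\|U\|_\infty\alpha(\mathcal A,\sigma(U))$.

For each $j$, apply it successively along the even runs, and then along the odd runs. We obtain copies $U'_{js}$ of $U_{js}$, independent for fixed $j$ and fixed parity of $s$, with $E|U_{js}-U'_{js}|\le8an^{1-b}$. The error $\mathcal E=\max_j\sum_s|U_{js}-U'_{js}|$ is at most $4T$. Therefore
$$E\mathcal E\le CJTn^{-b}\le CT^{-7/6},\qquad E\mathcal E^2\le C .$$
It remains to treat the sums $U_j'=\sum_sU'_{js}$ over one parity. Their terms are bounded by $2n$, so Bernstein's inequality gives
$$P\big(|U_j'|>\sqrt{2V_jy}+2ny\big)\le2e^{-y},\qquad y>0 .$$
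Let $\tau_0^2$ be the bracket in (\ref{max1}), and let $z\ge0$. With $y=z+2\log(1+j)$, a union bound yields
$$P\big(\max_j|U_j'|>C\tau_0(1+z)\big)\le2e^{-z}.$$
Integrating in $z$ proves (\ref{max1}). With $y=z+3\log T$ we get instead
$$P\big(\max_j|U_j'|>C\tau(1+z)\big)\le2JT^{-3}e^{-z}.$$
Since $\tau\le CT$, integrating in $z$ proves (\ref{max2}). \fin

{\it Upper bound.} Take $F=N_T/\log T$ and $h=h_+$, so that $J\le T^{1/3}$. Use the weights built in the proof of Theorem \ref{th1}. Fix $l,p,\chi$, and set
\begin{equation}\label{xi}
\xi_{ij}=\delta(\chi\varphi_{ljp})(\bZ_i),\qquad\mbox{so that}\qquad\max_j|\mathbb G(\chi\varphi_{ljp})|=\frac{U^*}{\delta N}.
\end{equation}
A block has length at most $h^{-1/b}\le n$, so it meets at most two runs. Applying Lemma \ref{lemvar} to each run and summing gives $V_1\le ChN$. By (\ref{Nlow}), $hN\ge T^{19/30}$. Hence $\tau^2\le ChN\log T$, and by (\ref{hpm})
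$$\frac{\tau}{\delta N}\le C\Big(\frac{\log T}{hN}\Big)^{1/2}\le Ch^k .$$
In (\ref{Delta}), bound the maximum over $j$ of the integral by the integral of the maximum. Then (\ref{max1}) gives $E\|\Delta\|_\infty^2\le Ch^{2k}$. The bound on $\cR_T^\infty$ follows from Lemma \ref{lemdet} and (\ref{hpm}).

In the same way, (\ref{max2}) gives $E(\|\Delta\|_\infty-Ch^k)_+\le CT^{-7/6}/(hN)$. Since $h^{k+1}N\ge1$, Markov's inequality yields
$$P\big(\|\Delta\|_\infty>(C+1)h^k\big)\le CT^{-7/6}.$$
This is summable in $T$. The almost sure statement follows from the Borel--Cantelli lemma and Lemma \ref{lemdet}.

{\it Lower bound.} Take $F=N_T^*$ and $h=h_-$. By (\ref{hpm}), some $q\le1/h$ satisfies $h^{2k+1}N_T(qh)<\log_2(1+q)$. Apply (\ref{cover}) with $H=qh$, and then Lemma \ref{lemlow}. \fin

\subsection{Proof of Theorem \ref{th3}}

Let $H\in(0,1]$ and $L=L(H)$. Since $\omega(L)\le L$, we have $L\le H^{-1/b}$. By the definition of $L(H)$,
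\begin{equation}\label{LH}
HL^{b+1}\le\Omega(H)\le\omega(L+1)<H(2L)^{b+1}.
\end{equation}

{\it Upper bounds.} Cut $\{0,\dots,T-1\}$ into blocks of length $L$, the last one possibly shorter. By (\ref{LH}), the constant weights $1/\Omega(H)$ are $H$-balanced, and $\sum_rv_r=HT/\Omega(H)$. The proof of (\ref{point}) applies to any $h$-balanced weights. With $H=h$ it gives $\cR_T(\x)\le C\rho(T/\Omega)$.

For the uniform risk, take $F=T/\Omega^*$, $h=h_+$ and $w_i=1$. Define $\xi_{ij}$ by (\ref{xi}). Let $\mathcal J$ be a set of $q$ indices $j$, let $H=qh$, and let $\epsilon_j=\pm1$. The slabs $E_{lj}$, $j\in\mathcal J$, are disjoint and their union has measure at most $2H$. So Lemma \ref{lemvar} applies to $\xi_i=\sum_{j\in\mathcal J}\epsilon_j\xi_{ij}$, with the weights $1/\Omega(H)$. Each block meets at most two runs. Multiplying by $\Omega(H)^2$, we obtain
$$\sum_s\Var\Big(\sum_{j\in\mathcal J}\epsilon_jU_{js}\Big)\le CTqh\,\Omega(qh).$$
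Averaging over all signs turns the left side into $\sum_{j\in\mathcal J}\sum_s\Var(U_{js})$. Choosing the $q$ largest terms, we find $V_q\le CTh\,\Omega(qh)$. Since $Th\ge T^{2/3}$, (\ref{max1}) gives $E(U^*)^2\le CTh\,\Omega^*(h)$. As before, it follows that
$$E\|\Delta\|_\infty^2\le\frac{C\Omega^*(h)}{Th}\le Ch^{2k},$$
and Lemma \ref{lemdet} gives $\cR_T^\infty\le C\rho(T/\Omega^*)$.

{\it Lower bounds.} Let $H\ge T^{-1/3}/2$, so that $L\le T$. Take a clique $K\subset\{0,\dots,L-1\}$ with $\Omega(H)$ elements, and put
$$K_\theta=\theta+K+[0,1),\qquad\lambda(d\theta)=\frac{d\theta}{\Omega(H)},\qquad\theta\in\R .$$
Then $K_\theta-K_\theta\subset S+(-1,1)$, which is (a). The set $K_0$ is bounded and has measure $\Omega(H)$, which gives (b). The left side of (c) vanishes if $u\ge L$. Otherwise it is at most $HL/\Omega(H)\le L^{-b}\le u^{-b}$, by (\ref{LH}). We thus have a covering of level $H$ with
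$$\lambda_T\le\frac{T+L}{\Omega(H)}\le\frac{2T}{\Omega(H)}.$$
For the pointwise risk, take $F=T/\Omega$, $h=h_-$ and $q=1$. For the uniform risk, take $F=T/\Omega^*$, $h=h_-$, and $q$ attaining $\Omega^*(h)$. In both cases, with $H=qh$, (\ref{hpm}) gives $h^{2k+1}\lambda_T\le2\log_2(1+q)$. The stationary case of Lemma \ref{lemlow} completes the proof. \fin

\subsection{Proof of Corollary \ref{cor}}

Let $y=1$ for the pointwise risk and $y=\log T$ for the uniform risk. We have $\Omega(h)\le\omega_S$ and $\Omega^*(h)\le\omega_S\log_2(1+1/h)$. The choice $h=(\omega_Sy/T)^{1/(2k+1)}$ gives the upper bounds in (i). The constant weights $1/\omega_S$ show that $N_T\ge T/\omega_S$, so Theorem \ref{th2} gives the almost sure rate.

Now fix $L$, and let $T$ be large in terms of $L$. If $h\le T^{-1/(4k+2)}$, then $\sqrt h\,L^{b+1}\le1$, so $\Omega(h)\ge\Omega(\sqrt h)\ge\omega(L)$. Taking $q=\lfloor h^{-1/2}\rfloor$ also gives $\Omega^*(h)\ge c\,\omega(L)\log T$. If $h>T^{-1/(4k+2)}$, then $h^{2k}>T^{-k/(2k+1)}$. By Theorem \ref{th3}, each risk is therefore at least
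$$c\,\big(\omega(L)\,y/T\big)^{2k/(2k+1)}$$
for large $T$, with $c$ independent of $L$. Choosing $L$ with $\omega(L)=\omega_S$ proves (i), and letting $L\to\infty$ proves (ii).

In case (iii), $L(h)$ is of order $h^{-1/(b+1-\gamma)}$, so $\Omega(h)$ is of order $h^{-\beta}$. The same is true of $\Omega^*(h)$, because $q^{-\beta}\log_2(1+q)$ is bounded. Minimizing $h^{2k}+T^{-1}h^{-1-\beta}$ gives the stated rate. \fin

\end{document}
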